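# ONLINE NONNEGATIVE MATRIX FACTORIZATION WITH OUTLIERS UNDER FINITELY MANY MULTIPLICATIVE UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The online algorithm of Zhao and Tan for Nonnegative Matrix Factorization (NMF) with outliers is built from multiplicative updates, but its convergence theorem treats every subproblem as solved exactly. We analyze the algorithm with finitely many updates per sample, and without flooring, projecting or damping the iterates. The data need $2+\delta$ moments, together with either a negative moment or a vanishing offset. Our basic results assume no rank condition, no strong convexity and no bound on the iterates. With one dictionary update per sample, almost surely and outside a set of times of logarithmic density zero, every limit point with unique codes is stationary for the expected cost. A fixed schedule of $t^{1+o(1)}$ updates for $t$ samples removes the uniqueness condition. For positive data and uniformly strongly convex surrogates, the one-update result holds along all times. On finite datasets with a quadratic growth condition, the dictionary then converges entrywise.

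***Index Terms*—** Online Learning, Nonnegative Matrix Factorization, Multiplicative Updates, Stationary Points

## 1. INTRODUCTION

The multiplicative updates of Lee and Seung [1] are a standard solver for NMF, since they need neither step sizes nor projections. Zhao and Tan [2] used them to factorize data streams with outliers. Their Theorem 3 assumes bounded data, full column rank of the initial and optimal dictionaries, and strongly convex surrogates. It asserts almost sure convergence to the global minimizer of the expected cost. This theorem has two limitations. First, its conclusion is too strong to be true (see Section 4), so the appropriate target is stationarity. Second, it concerns exact minimizers, which multiplicative updates in general reach only after infinitely many iterations. The error of a finite run need not be small. An entry of the dictionary can decay exponentially and then stay locked near zero long after its gradient has changed sign.

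The two issues have mostly been studied separately. For the first, the journal version [3] proves convergence to the stationary set, following Mairal *et al.* [4]. It replaces multiplicative updates by other solvers, bounds the dictionary, and assumes exact minimization, compact support and strong convexity. Mensch *et al.* [5] and Lyu [6] allow inexact minimization, and [6] also covers weakly convex surrogates and dependent data, with rates. Both need control of the minimization error, which a multiplicative update does not supply near the boundary. For the second issue, Lin [7] and Gillis and Glineur [8] obtain stationarity in batch NMF with altered update rules, and [9] studies batch objectives with $\ell_1$ penalties on both factors. Online multiplicative updates were proposed for another divergence in [10]. Kasai [11] outlines a stationarity proof for a damped, variance-reduced version with diminishing steps, assuming bounded data, bounded iterates and strictly convex surrogates.

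In this paper we prove stationarity for the undamped updates of [2], run finitely many times per sample. To our knowledge, no earlier theorem covers this algorithm. Outside a thin set of times, we show that (i) one dictionary update per sample makes every limit point with unique codes stationary, and (ii) a nearly linear schedule of updates makes every limit point stationary. Neither result uses any of the three assumptions of [2]. With positive data and a uniform version of its strong convexity assumption, we show that (iii) no times need be discarded in (i), and (iv) on finite datasets with quadratic growth, the dictionary converges entrywise.

## 2. PROBLEM FORMULATION

### 2.1. Notations

A dictionary is a matrix $W\in\mathbb R_+^{F\times K}$ with nonzero columns $w_k$. A *code* is a pair $z=(h,r)\in\mathbb R_+^K\times\mathbb R_+^F$ of coefficients and outliers. Inequalities, products $\cdot$ and quotients of arrays are entrywise. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\mathbf 1$ is the all-ones vector.

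Let $\mathcal W$ be the compact set of dictionaries with unit columns. For the iterate $W_t$, let $D_t$ be the diagonal matrix of column norms, and put $\hat W_t=W_tD_t^{-1}\in\mathcal W$.

A set $E\subset\mathbb N$ is *thin* if $\sum_{t\in E,\,t\ge2}1/(t\log t)<\infty$. By Kronecker's lemma, a thin set has logarithmic density zero, that is, $\sum_{t\in E,\,t\le T}1/t=o(\log T)$.

We write $x\lesssim y$ if $x\le cy$ for a constant $c$ independent of all time and iteration indices. From Step 2 of the proof of Theorem 3 onward, constants may depend on the sample path.

### 2.2. Cost Functions

Fix $\lambda>0$, $\nu\ge0$ and a distribution $\mathcal P$ on $\mathbb R_+^F$ with finite second moment. Define

$$L(v,W,h,r)=\tfrac12\|v-Wh-r\|^2+\lambda\|r\|_1+\tfrac\nu2\sum_k\|w_k\|^2h_k^2,\tag{1}$$

$$\ell(v,W)=\min_{h,r\ge0}L(v,W,h,r),\qquad f(W)=\mathbb E_{y\sim\mathcal P}\,\ell(y,W).\tag{2}$$

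The problem of [2] is the case $\nu=0$. The optional last term of (1) is a scale-invariant ridge penalty, known from dropout [12]. Both $\ell$ and $f$ are unchanged when columns are rescaled by positive factors.

Formula (2) also defines $f$ on an open neighborhood of $\mathcal W$, in which we may assume all column sums exceed $1/2$. Comparison with the zero code gives $\ell\le\|v\|^2/2$. Every optimal code therefore satisfies
$$\tfrac12\|h\|_1+\|r\|_1\le\mathbf 1^\top(Wh+r)\le2\sqrt F\,\|v\|.$$
Inserting an optimal code of one problem into another gives, near $\mathcal W$,

$$|\ell(v,W)-\ell(v',W')|\lesssim R\|v-v'\|+R^2\|W-W'\|,\qquad R=\|v\|+\|v'\|.\tag{3}$$

Thus $f$ is locally Lipschitz. We call $W\in\mathcal W$ *stationary* if its Clarke subdifferential contains a matrix $G$ with

$$G\ge0,\qquad G\cdot W=0.\tag{4}$$

Let $\mathcal S$ be the set of these points. A general dictionary is stationary if its normalization is.

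We call $W$ *regular* if $\mathcal P$-almost every $y$ has a unique optimal code. At a regular point, Danskin's argument shows that the subdifferential is $\{\nabla f(W)\}$, so (4) is the usual KKT system.

If $\nu>0$, then $L$ is strongly convex in the code, uniformly over $\mathcal W$, and every dictionary is regular. If $\nu=0$, then for each zero pattern, Lebesgue-almost every dictionary of full column rank with that pattern is regular.

To see the latter claim, suppose some $v$ has two optimal codes. They share the value of $Wh+r$, so their coefficient vectors differ. At their midpoint, let $J$ be the support of $h$, and let $I$ be the set of rows where $r$ vanishes. The submatrix $W_{IJ}$ then has a nontrivial kernel. The residual $v-Wh-r$ is orthogonal to the columns $W_J$ and equals $\lambda$ off $I$. Hence $\mathbf 1^\top W_Jx=0$ for every $x$ in that kernel. Fix the rows in $I$ and one such $x\ne0$. We obtain a linear equation in the free entries of the other rows, which is trivial only if $W_Jx=0$. Fubini's theorem, applied to each pair $(I,J)$, proves the claim.

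## 3. OPTIMIZATION ALGORITHMS

We begin with two auxiliary facts about multiplicative updates on a fixed objective. We then specify the online algorithm and analyze it.

### 3.1. Batch Optimization Algorithms

The first lemma is the descent estimate of [1] in quantitative form.

**Lemma 1** *Let $\phi(z)=\frac12z^\top Mz+(a-b)^\top z$, where $M$ is symmetric and entrywise nonnegative with positive diagonal, $a\ge0$ and $b>0$. For $z>0$, put*
$$p=Mz+a,\qquad z^+=z\cdot b/p,\qquad d=\sum_jz_j(p_j-b_j)^2/p_j.$$
*Then $0<z_j^+\le b_j/M_{jj}$, $\ (z^+-z)^\top M(z^+-z)\le d$, and $\phi(z^+)\le\phi(z)-d/2$.*

**Proof** The first claim follows from $p_j\ge M_{jj}z_j$. Put $x=(p-b)/p$, so that $z^+-z=-z\cdot x$. Since $2x_jx_l\le x_j^2+x_l^2$,
$$\sum_{j,l}M_{jl}z_jz_lx_jx_l\le\sum_jz_j(Mz)_jx_j^2\le d.$$
Finally, $\langle\nabla\phi(z),z^+-z\rangle=-d$. ∎

Now let $v>0$ and $W>0$, and let $D$ be the diagonal matrix of column norms of $W$. A *code sweep* performs, in this order,

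$$h\leftarrow h\cdot\frac{W^\top v}{W^\top(Wh+r)+\nu D^2h},\qquad r\leftarrow r\cdot\frac{v}{Wh+r+\lambda\mathbf 1}.\tag{5}$$

We always start from $h=\|v\|D^{-1}\mathbf 1$ and $r=\|v\|\mathbf 1$. We need an error bound that is uniform in $W$. Its proof adapts the logarithmic potential argument of Eggermont [13] to alternating blocks.

**Lemma 2** *After $m\ge1$ code sweeps, $Dh\le\|v\|\mathbf 1$, $r\le\|v\|\mathbf 1$, and*
$$L(v,W,h,r)-\ell(v,W)\le c\,(1+\|v\|^2)/m,$$
*where $c$ depends only on $F,K,\lambda,\nu$.*

**Proof** The substitution $(W,h)\mapsto(WD^{-1},Dh)$ preserves (5), so assume $D$ is the identity. Write $\phi(z)=L(v,W,z)$ and $b=(W^\top v,v)$. Let $z^n=(h^n,r^n)$ be the iterates, and let $z^*$ be an optimal code.

Each half of a sweep is an instance of Lemma 1 with $M_{jj}\ge1$ and $b_j\le\|v\|$. Hence $z^n\le z^0=\|v\|\mathbf 1$. Put
$$g^n=\big(\nabla_h\phi(h^n,r^n),\ \nabla_r\phi(h^{n+1},r^n)\big),$$
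so that $z^{n+1}=z^n\cdot b/(b+g^n)$. For each coordinate $j$,
$$\sum_{n<m}\frac{g_j^n}{b_j}\ge\sum_{n<m}\log\Big(1+\frac{g_j^n}{b_j}\Big)=\log\frac{z_j^0}{z_j^m}\ge0.$$
Also
$$z_j^ng_j^n=b_j(z_j^n-z_j^{n+1})+\frac{z_j^n(g_j^n)^2}{b_j+g_j^n}.$$
By Lemma 1, the last terms sum over $j$ and $n$ to at most $2\phi(z^0)$. Consequently

$$\sum_{n<m}\langle g^n,z^n-z^*\rangle\le\langle b,z^0\rangle+2\phi(z^0).\tag{6}$$

Put $x_n=W(h^n-h^*)$ and $e_n=x_n+r^n-r^*$. Then $g^n=\nabla\phi(z^n)+(0,x_{n+1}-x_n)$. Expanding the quadratic $\phi$ around $z^n$ gives
$$\begin{aligned}\langle g^n,z^n-z^*\rangle&\ge\phi(z^n)-\phi(z^*)+\tfrac12\|e_n\|^2+\langle x_{n+1}-x_n,e_n-x_n\rangle\\&=\phi(z^n)-\phi(z^*)+\tfrac12\|e_n+x_{n+1}-x_n\|^2+\tfrac12\|x_n\|^2-\tfrac12\|x_{n+1}\|^2.\end{aligned}$$
Sum over $n<m$. By (6) and the monotonicity of $\phi(z^n)$,
$$m\big(\phi(z^m)-\phi(z^*)\big)\le\langle b,z^0\rangle+2\phi(z^0)+\tfrac12\|x_m\|^2\le c(1+\|v\|^2).\qquad∎$$

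### 3.2. Online Optimization Algorithms

Let $y_1,y_2,\dots$ be i.i.d. with law $\mathcal P$. The algorithm receives $v_t=y_t+\zeta_t\mathbf 1$. The offset $\zeta_t$ is either $0$ or, to accommodate zeros in the data, $1/t$.

> **Algorithm 1** Online NMF with outliers and finitely many updates
>
> **Input:** $W_0>0$ and sweep counts $m_t,n_t\ge1$. Set $A_0,B_0,C_0$ to zero.
>
> **for** $t=1,2,\dots$ **do**
>
> 1) Receive $v_t$.
>
> 2) Obtain $(h_t,r_t)$ from $m_t$ code sweeps (5) with $(v,W)=(v_t,W_{t-1})$.
>
> 3) Set
> $$A_t=A_{t-1}+v_th_t^\top,\quad B_t=B_{t-1}+h_th_t^\top+\nu\operatorname{diag}(h_t\cdot h_t),\quad C_t=C_{t-1}+r_th_t^\top.$$
>
> 4) Starting from $W_{t-1}$, obtain $W_t$ from $n_t$ *dictionary sweeps*
> $$W\leftarrow W\cdot\frac{A_t}{WB_t+C_t}.\tag{7}$$
>
> **end for**

For $\nu=0$, the rules (5) and (7) are exactly (16)–(18) of [2]. If all $v_t$ are positive, so are all iterates. The empirical cost and its surrogate are
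$$f_t(W)=\frac1t\sum_{s\le t}\ell(v_s,W),\qquad\tilde f_t(W)=\frac1t\sum_{s\le t}L(v_s,W,h_s,r_s).$$
The surrogate is a convex quadratic with $\tilde f_t\ge f_t$ and $\nabla\tilde f_t(W)=(WB_t+C_t-A_t)/t$.

The counts $m_t$ are deterministic, while $n_t$ may depend on $y_1,\dots,y_t$. Put $N_t=n_1+\dots+n_t$. We consider two kinds of schedules.

A schedule is *balanced* if $N_s/s\lesssim N_t/t$ for all $s\le t$. Every bounded or nondecreasing sequence $(n_t)$ is balanced, in particular $n_t\equiv1$.

The *factorial schedule* has $n_t=1$, except that
$$n_{j!}=j!\,\lceil\log(j+1)\rceil^{2j}\qquad(j\ge1).$$
It satisfies $n_{j!}\ge j\log^2(j+1)\,n_{(j-1)!}$ for $j\ge2$, and $N_{j!-1}\le j!+2n_{(j-1)!}$. Since $\log j!\sim j\log j$, it follows that

$$N_t=t^{1+o(1)},\qquad N_{j!-1}\log(j!)=o(n_{j!}).\tag{8}$$

### 3.3. Convergence Analysis

Let $\mathcal E$ be the event that $\liminf_t\lambda_{\min}(D_tB_tD_t/t)>0$. This is a uniform, scale-free form of the strong convexity assumption in [2].

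**Theorem 3** *Let $W_0>0$ be arbitrary. Assume that, for some $\delta>0$,*

1. *$\mathbb E\|y_1\|^{2+\delta}<\infty$;*
2. *either $\zeta_t=0$ and $\mathbb E\,y_{1,i}^{-\delta}<\infty$ for every $i$, or $\zeta_t=1/t$;*
3. *$\sum_t1/(tm_t)<\infty$.*

*Then, almost surely, $\tilde f_t(W_t)$ converges to a finite limit $u_\infty$, and there is a set $\mathcal T\subset\mathbb N$ with thin complement along which $f(W_t)\to u_\infty$. Moreover:*

*(a) Under a balanced schedule, every regular limit point of $(\hat W_t)_{t\in\mathcal T}$ is stationary. In particular, $\operatorname{dist}(\hat W_t,\mathcal S)\to0$ along $\mathcal T$ if $\nu>0$.*

*(b) Under the factorial schedule, $\operatorname{dist}(\hat W_t,\mathcal S)\to0$ along $\mathcal T$ for every $\nu\ge0$.*

*(c) If the schedule is balanced and $\mathcal P(y>0)=1$, then on $\mathcal E$ one may take $\mathcal T=\mathbb N$.*

Assumption 3 holds for $m_t=\lceil\log^2(t+1)\rceil$. No offset is needed for positive finite datasets, or for distributions with bounded marginal densities. With the offset, part (b) covers every distribution with $2+\delta$ moments and every $K$, including $K>F$.

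For finite datasets we also obtain entrywise convergence, without normalizing the iterates. Let $z^*(y,W)$ be the optimal code of least norm. Let $\mathcal G$ be the event that, for all large $t$,

$$\|z-z^*(y,\hat W_t)\|^2\lesssim L(y,\hat W_t,z)-\ell(y,\hat W_t)\tag{9}$$

uniformly over $z\ge0$ and $y\in\operatorname{supp}\mathcal P$. This event is certain if $\nu>0$.

**Theorem 4** *Assume that $\mathcal P$ has finite support in $(0,\infty)^F$, $\zeta_t=0$, $m_t\ge\log^3t$, and the schedule is balanced. Then, almost surely on $\mathcal E\cap\mathcal G$, the sequence $W_t$ converges entrywise to a stationary dictionary.*

The idea is to look backward in time. At most times $t$, the old codes are still nearly optimal for $W_t$. At a regular point this forces the statistics to have been almost constant over a long window before $t$. A violation of (4) would then have multiplied some entry by more than all earlier sweeps could have divided it.

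**Proof of Theorem 3** Write
$$u_t=\tilde f_t(W_t),\qquad\gamma_t=u_t-f_t(W_t)\ge0,\qquad\eta_t=\max_{\mathcal W}|f_t-f|.$$
Let $W_{t,0}=W_{t-1},\dots,W_{t,n_t}=W_t$ be the iterates of (7) at time $t$. Put
$$Q_{t,j}=W_{t,j}B_t+C_t,\qquad d_{t,j}=\frac1t\sum_{i,k}\frac{(W_{t,j})_{ik}(Q_{t,j}-A_t)_{ik}^2}{(Q_{t,j})_{ik}},\qquad d_t=\sum_{j<n_t}d_{t,j}.$$
Lemma 1, applied to each row, shows that the step $\Delta=W_{t,j+1}-W_{t,j}$ satisfies

$$\tilde f_t(W_{t,j+1})\le\tilde f_t(W_{t,j})-\tfrac12d_{t,j},\qquad\operatorname{tr}(\Delta B_t\Delta^\top)/t\le d_{t,j}.\tag{10}$$

*Step 1: The surrogate values converge.* We may assume $\delta\le2$. Put $p=1+\delta/2$. For independent centered variables, the von Bahr–Esseen inequality [14] states that $\mathbb E|\sum X_s|^p\le2\sum\mathbb E|X_s|^p$. Apply it to $\ell(y_s,W)-f(W)$ at each point of a $\rho$-net of $\mathcal W$. Using (3) for the remaining points and for the offset, we get
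$$\mathbb E\eta_t\lesssim\rho+\rho^{-FK}t^{1/p-1}+t^{-1}\log(t+1).$$
Taking $\rho$ to be a small negative power of $t$ shows that $\sum_t\mathbb E\eta_t/t<\infty$. The strong law on fixed nets, together with (3), also gives $\eta_t\to0$ almost surely.

Put
$$\xi_t=\ell(v_t,W_{t-1})-f(W_{t-1}),\qquad\varepsilon_t=L(v_t,W_{t-1},h_t,r_t)-\ell(v_t,W_{t-1}).$$
For $t\ge2$,

$$\tilde f_t(W_{t-1})=u_{t-1}+\frac{\ell(v_t,W_{t-1})+\varepsilon_t-u_{t-1}}t.\tag{11}$$

Since $f(W_{t-1})-u_{t-1}\le\eta_{t-1}-\gamma_{t-1}$, relations (10) and (11) give

$$u_t+\frac{d_t}2+\frac{\gamma_{t-1}}t\le u_{t-1}+\frac{\xi_t+\eta_{t-1}+\varepsilon_t}t.\tag{12}$$

Given the past, $\xi_t$ has mean $O(1/t)$ by (3), and $\varepsilon_t$ has mean $O(1/m_t)$ by Lemma 2. The nonnegative process
$$X_t=u_t+\sum_{2\le s\le t}\Big(\frac{d_s}2+\frac{\gamma_{s-1}}s\Big)$$
thus has conditional mean increments bounded above by a nonnegative, predictable, almost surely summable sequence. By the Robbins–Siegmund theorem [15], such a process converges almost surely to a finite limit. Therefore

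$$u_t\to u_\infty,\qquad\sum_td_t<\infty,\qquad\sum_t\gamma_t/t<\infty.\tag{13}$$

From now on, fix a sample path on which (13) holds, $\eta_t\to0$, and the empirical law of $v_1,\dots,v_t$ converges to $\mathcal P$ weakly and with second moments. We may also suppose that, for some constant $c_0$,

$$\min_{s\le t,\ i}v_{s,i}\gtrsim t^{-c_0}.\tag{14}$$

This is immediate for $\zeta_t=1/t$. For $\zeta_t=0$, it follows from the strong law applied to $y_{s,i}^{-\delta}$.

Choose $\omega_t\to\infty$ with $\omega_t>0$ and $\sum_t\omega_t\gamma_t/t<\infty$, and set $\mathcal T=\{t\ge2:\omega_t\gamma_t\log t\le1\}$. Its complement is thin, and

$$\gamma_t\log t\to0\quad\text{along }\mathcal T.\tag{15}$$

As $f(W_t)=u_t-\gamma_t+o(1)$, we have $f(W_t)\to u_\infty$ along $\mathcal T$.

*Step 2: Bounds on the iterates.* By (10), (11) and Lemma 2, all the values $\tilde f_t(W_{t,j})$ are bounded. For $W=W_{t,j}$, nonnegativity then gives

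$$\sum_{s\le t}\Big(\sum_k\|w_k\|^2h_{s,k}^2+\|r_s\|^2\Big)\le\sum_{s\le t}\|Wh_s+r_s\|^2\lesssim t.\tag{16}$$

Put $H_{t,k}=(\sum_{s\le t}h_{s,k}^2)^{1/2}$. We have
$$(Q_{t,j})_{ik}=\sum_{s\le t}(Wh_s+r_s)_ih_{s,k}+\nu W_{ik}H_{t,k}^2.$$
Hence (16) implies

$$\|w_k\|H_{t,k}\lesssim\sqrt t,\qquad(Q_{t,j})_{ik}\lesssim\sqrt t\,H_{t,k},\qquad\langle W,Q_{t,j}\rangle\lesssim t.\tag{17}$$

The last bound and the Cauchy–Schwarz inequality give, for $j<n_t$,

$$\sum_{i,k}(W_{t,j})_{ik}\,\big|\nabla\tilde f_t(W_{t,j})_{ik}\big|\lesssim\sqrt{d_{t,j}}.\tag{18}$$

By (14), $(A_t)_{ik}\gtrsim t^{-c_0}H_{t,k}$. So every multiplier in (7) at time $t$ is $\gtrsim t^{-c_0-1/2}$. Also $H_{t,k}\ge h_{1,k}>0$. Together with (17), these facts yield

$$\exp\big(-cN_t\log(t+1)\big)\le(W_t)_{ik}\le c\sqrt t.\tag{19}$$

*Step 3: Old codes remain optimal.* For $s\le t$, let $\mu_{s,t}$ be the empirical law of $(v_\tau,D_th_\tau,r_\tau)$ over $\tau\le s$. Put
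$$q_{s,t}(U)=\tilde f_s(UD_t)=\int L(v,U,h,r)\,d\mu_{s,t}.$$
Suppose that $t\to\infty$ along a sequence, and that $s=s(t)\le t$ satisfies
$$\hat W_t\to\bar W,\qquad s\to\infty,\qquad t\gamma_t/s\to0.$$
We claim that a subsequence of $\mu_{s,t}$ converges weakly and with second moments to a law $\mu$, under which $v\sim\mathcal P$ and $(h,r)$ is almost surely optimal for $(v,\bar W)$.

The excess costs $e_\tau=L(v_\tau,W_t,h_\tau,r_\tau)-\ell(v_\tau,W_t)$ are nonnegative and sum over $\tau\le t$ to $t\gamma_t$. Their average over $\tau\le s$ therefore tends to zero. Moreover,
$$\|D_th_\tau\|^2+\|r_\tau\|^2\le\|W_th_\tau+r_\tau\|^2\le4\|v_\tau\|^2+4e_\tau.$$
The squared norm is thus uniformly integrable under the laws $\mu_{s,t}$, which gives the convergent subsequence. Its limit has $v$-marginal $\mathcal P$, and
$$\int L(v,\bar W,h,r)\,d\mu=\lim\tilde f_s(W_t)=\lim f_s(\hat W_t)=f(\bar W)=\int\ell(v,\bar W)\,d\mu.$$
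Since $L\ge\ell$, the claim follows. If $\bar W$ is regular, these properties determine $\mu$ uniquely.

*Step 4: A criterion for stationarity.* Let $\hat W_t\to\bar W$ along a sequence. For each $t$ in it, take integers $\alpha\le\beta\le t$. Let $\Lambda=N_\beta-N_{\alpha-1}$ be the number of sweeps in the window $[\alpha,\beta]$. We claim that $\bar W$ is stationary provided that

- (W1) $\alpha\to\infty$ and $t\gamma_t/\alpha\to0$;
- (W2) $\log t=o(\Lambda)$ and $\min_{i,k}(W_{\alpha-1})_{ik}\ge e^{-o(\Lambda)}$;
- (W3) either $\bar W$ is regular, or $\alpha=\beta$ for every $t$.

By Step 3 and (W3), after passing to a subsequence, $\mu_{s,t}$ converges to a single law $\mu$ for every choice of $s(t)\in[\alpha,\beta]$. Hence, uniformly over the window,
$$q_{s,t}\to\bar q:=\int L(v,\cdot\,,h,r)\,d\mu,\qquad\hat A_s:=A_sD_t/s\to\bar A:=\int vh^\top d\mu,$$
where quadratics converge coefficientwise. Since $\gamma_t\to0$, we have $\bar q(\bar W)=f(\bar W)=u_\infty$.

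Put $\hat Q_{s,j}=Q_{s,j}D_t/s$, and let $\operatorname{avg}$ denote the average over the $\Lambda$ sweeps $(s,j)$ in the window. Multiplying the updates (7) gives
$$\prod_{(s,j)}\frac{(\hat Q_{s,j})_{ik}}{(\hat A_s)_{ik}}=\frac{(W_{\alpha-1})_{ik}}{(W_\beta)_{ik}}\ge e^{-o(\Lambda)},$$
by (W2) and the upper bound in (19). The inequality of arithmetic and geometric means now yields

$$\liminf\ \operatorname{avg}\,(\hat Q_{s,j})_{ik}\ge\bar A_{ik}\tag{20}$$

whenever $\bar A_{ik}>0$. If $\bar A_{ik}=0$, then (20) is trivial.

Fix $U\ge0$. At the point $W_{s,j}D_t^{-1}$, the convex function $q_{s,t}$ has value at least $u_s$ and gradient $\hat Q_{s,j}-\hat A_s$. The left side of (18) is unchanged by this rescaling, so
$$q_{s,t}(U)\ge u_s+\langle\hat Q_{s,j}-\hat A_s,U\rangle-c\sqrt{d_{s,j}}.$$
Average over the window and use (13) and (20). We obtain
$$\bar q(U)\ge u_\infty=\bar q(\bar W).$$
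Thus $\bar W$ minimizes $\bar q$ over the whole nonnegative orthant, and $G=\nabla\bar q(\bar W)$ satisfies (4).

Finally, $\bar q\ge f$ near $\bar W$, with equality at $\bar W$. The Clarke derivative in any direction $V$ therefore satisfies
$$f^\circ(\bar W;V)\ge\limsup_{\epsilon\downarrow0}\frac{f(\bar W)-f(\bar W-\epsilon V)}\epsilon\ge\langle G,V\rangle.$$
So $G$ belongs to the Clarke subdifferential, and $\bar W\in\mathcal S$.

*Step 5: Parts (a) and (b).* Let $\hat W_t\to\bar W$ along a sequence in $\mathcal T$.

For (a), take $\beta=t$ and
$$\alpha=\Big\lceil t\sqrt{\gamma_t/\log t}+\sqrt t\,\Big\rceil.$$
By (15), $t\gamma_t/\alpha\le\sqrt{\gamma_t\log t}\to0$ and $\alpha\log t=o(t)$. Since the schedule is balanced, $N_{\alpha-1}\log t=o(N_t)$. In particular $\Lambda\sim N_t\ge t$, and (W2) follows from (19). Step 4 applies whenever $\bar W$ is regular.

For (b), take $\alpha=\beta=j!$, where $j!\le t<(j+1)!$. For large $t$ we have $t/\alpha\le j+1\le\log t$, so (15) gives (W1). Here $\Lambda=n_{j!}$, and (W2) follows from (8) and (19). Step 4 applies to every $\bar W$.

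The statements about distances follow from the compactness of $\mathcal W$.

*Step 6: Part (c).* Suppose the path lies in $\mathcal E$. We first show that $\gamma_t\to0$.

Put $\theta_t=(\sum_{s\ge t}\gamma_s/s)^{1/2}\to0$. For large $t$, some integer $t'\in[t,(1+\theta_t)t]$ has $\gamma_{t'}\le2\theta_t$. Since $\gamma_t=u_\infty-f(\hat W_t)+o(1)$, it suffices to prove $\hat W_{t'}-\hat W_t\to0$. By (16), every subsequence has a further subsequence on which $\hat W_t\to\bar W$ and $q_{t,t}\to\bar q$. On $\mathcal E$, the quadratic $\bar q$ is strongly convex.

The set $\mathcal Z=\{U:U\cdot\nabla\bar q(U)=0\}$ is finite, because each of its points is the unique minimizer of $\bar q$ on a coordinate subspace. Choose $\rho\in(0,1/2)$ so that the sphere of radius $\rho$ around $\bar W$ misses $\mathcal Z$.

Suppose that, for infinitely many $t$, the rescaled iterates $W_{s,j}D_t^{-1}$ with $t<s\le t'$ leave the closed ball bounded by this sphere. Let $U_t=W_{s,j}D_t^{-1}$ be the iterate just before the first exit. Until that moment, all rescaled column norms exceed $1/2$. Lemma 2 then gives
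$$D_th_\tau\le2\|v_\tau\|\mathbf 1,\qquad r_\tau\le\|v_\tau\|\mathbf 1\qquad(t<\tau\le s).$$
As $t'/t\to1$, we have $\sum_{t<\tau\le t'}(1+\|v_\tau\|^2)=o(t)$, and so $q_{s,t}\to\bar q$. By (10) and strong convexity, the length of the exit step tends to zero. Thus $U_t$ approaches the sphere. By (18), its limit points lie in $\mathcal Z$, a contradiction.

Since $\rho$ can be arbitrarily small, $W_{t'}D_t^{-1}\to\bar W$, and hence $\hat W_{t'}\to\bar W$. This proves $\gamma_t\to0$, and so $f(W_t)\to u_\infty$.

Step 3 now applies with $s=t$ along any subsequence on which $\hat W_t$ converges. Each resulting law $\mu$ has $\int h_k^2\,d\mu>0$, by the definition of $\mathcal E$. Since $v>0$ almost surely under $\mu$, also $\int v_ih_k\,d\mu>0$. It follows that $(A_tD_t/t)_{ik}\gtrsim1$. On the other hand, (17) gives $(Q_{t,j}D_t/t)_{ik}\lesssim1$. All multipliers in (7) are therefore bounded away from zero, and the lower bound in (19) improves to
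$$(W_t)_{ik}\ge e^{-cN_t}.$$

Take $\beta=t$ and $\alpha=\lceil t\sqrt{\gamma_t}+\sqrt t\,\rceil=o(t)$. Then (W1) holds, and $N_{\alpha-1}=o(N_t)$ gives (W2). Step 4 applies to every regular limit point of the full sequence. ∎

**Proof of Theorem 4** We keep the notation above and work on $\mathcal E\cap\mathcal G$. By Step 6, $\gamma_t\to0$ and $f(W_t)\to u_\infty$. Almost surely, the empirical frequencies of the data points are within $O(t^{-1/3})$ of their probabilities. In particular, $\eta_t\lesssim t^{-1/3}$. Define
$$T(v,h,r)=\big(vh^\top,\ hh^\top+\nu\operatorname{diag}(h\cdot h),\ rh^\top\big),$$
$$S_t=\frac1t(A_tD_t,\ D_tB_tD_t,\ C_tD_t),\qquad S_t^*=\mathbb E_{y\sim\mathcal P}\,T\big(y,z^*(y,\hat W_t)\big).$$
By (9), the mean of $\|(D_th_s,r_s)-z^*(v_s,\hat W_t)\|^2$ over $s\le t$ is $O(\gamma_t)$. Since $T$ is quadratic and optimal codes are bounded,

$$\|S_t-S_t^*\|\lesssim\sqrt{\gamma_t}+t^{-1/3}.\tag{21}$$

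*Step 1: The series $\sum_t\sqrt{\gamma_t}/t$ converges.* The $\xi_t$ are now bounded martingale differences. Hence $\sum_t\xi_tt^{-2/3}$ converges almost surely, and summation by parts gives $\sum_{t>s}\xi_t/t=O(s^{-1/3})$. Summing (12), with $\varepsilon_t\lesssim\log^{-3}t$, yields

$$\sum_{t\ge s}\frac{\gamma_t}{t+1}\le u_s-u_\infty+O(\log^{-2}s).\tag{22}$$

Put
$$\Gamma_j=j^{-3}+\sum_{2^j\le t<2^{j+1}}\frac{\gamma_t}{t+1},\qquad R_j=\sum_{i\ge j}\Gamma_i.$$
By averaging and (13), some $s\in[2^j,2^{j+1})$ has $\gamma_s+d_{s+1}\lesssim\Gamma_j$.

Introduce one variable $Y_y\in\mathbb R^{K+F}$ for each data point $y$, and consider the polynomial
$$\Psi(X,Y)=\mathbb E_{y\sim\mathcal P}\,L(y,X\cdot X,Y_y\cdot Y_y).$$
Evaluate it at the entrywise square roots of $\hat W_s$ and $z^*(y,\hat W_s)$. There $\Psi=f(W_s)$, and $\nabla_Y\Psi=0$ by optimality of the codes. Also $\nabla_X\Psi=2X\cdot G^*$, where $G^*=\hat W_sB^*+C^*-A^*$ and $(A^*,B^*,C^*)=S_s^*$.

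By (21) and Lemma 2, $G^*$ is within $O(\sqrt{\gamma_s}+s^{-1/3})$ of
$$\tilde G=(Q_{s+1,0}-A_{s+1})D_s/(s+1).$$
The matrix $Q_{s+1,0}D_s/(s+1)$ is bounded, so $\sum_{i,k}(\hat W_s)_{ik}\tilde G_{ik}^2\lesssim d_{s+1}$. Therefore $\|\nabla\Psi\|^2\lesssim\Gamma_j$.

We use Łojasiewicz's gradient inequality [16] in the following form. For a polynomial $\Psi$, a compact set and a number $u$, there is $\theta\in(0,1)$ such that $|\Psi-u|^\theta\lesssim\|\nabla\Psi\|$ at all points of that set where $|\Psi-u|$ is small enough. With $u=u_\infty$, it gives
$$u_s-u_\infty\le\gamma_s+\eta_s+|f(W_s)-u_\infty|\lesssim\Gamma_j+\Gamma_j^{1/(2\theta)}.$$
Combine this with (22) and $j^{-2}\le\Gamma_j^{2/3}$. For large $j$,
$$R_j=\Gamma_j+R_{j+1}\lesssim\Gamma_j^\chi,\qquad\chi=\min\{2/3,\,1/(2\theta)\}>1/2.$$
Consequently
$$\sqrt{\Gamma_j}\lesssim(R_j-R_{j+1})R_j^{-1/(2\chi)}\le\int_{R_{j+1}}^{R_j}x^{-1/(2\chi)}\,dx.$$
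The right side is summable. The Cauchy–Schwarz inequality on each dyadic block gives $\sum_t\sqrt{\gamma_t}/t<\infty$.

*Step 2: The statistics converge.* Let $x_t$ be a fixed entry of $(A_t,B_t,C_t)/t$. The corresponding entry of $S_t$ is $\sigma_tx_t$, where $\sigma_t$ is a column norm of $W_t$ or a product of two such norms. The recursion for the statistics reads

$$\sigma_t(x_{t+1}-x_t)=\frac{\xi'_{t+1}+\rho_t}{t+1}.\tag{23}$$

Here $\xi'_{t+1}$ is the corresponding entry of $T(v_{t+1},z^*(v_{t+1},\hat W_t))-S_t^*$, a bounded martingale difference. By (9), (21) and Lemma 2,
$$|\rho_t|\lesssim m_{t+1}^{-1/2}+\sqrt{\gamma_t}+t^{-1/3},$$
so $\sum_t|\rho_t|/t<\infty$. For any adapted sequence $a_t$, the series $\sum_ta_t\xi'_{t+1}/(t+1)$ converges almost surely on $\{\sup_t|a_t|<\infty\}$. This follows from truncation and $L^2$ martingale convergence.

First take $x_t=(B_t)_{kk}/t$. On $\mathcal E$, the sequence $a_t=1/(\sigma_tx_t)$ is bounded. By (23), the series $\sum_t(x_{t+1}/x_t-1)$ converges, and its terms are $O(1/t)$. Hence $x_t$ has a finite positive limit. Since $\sigma_tx_t$ is bounded above and away from zero, so are the column norms of $W_t$.

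We may now take $a_t=1/\sigma_t$ for an arbitrary entry. This shows that $(A_t,B_t,C_t)/t$ converges to some $(A_\infty,B_\infty,C_\infty)$. The matrix $B_\infty$ is positive definite on $\mathcal E$.

*Step 3: The dictionary converges.* Consider a subsequence on which $\hat W_t\to\bar W$ and $D_t\to\bar D$. Passing to the limit in (9), along a further subsequence on which the optimal codes converge, shows that $\bar W$ is regular. By Steps 4 and 6 of the preceding proof, $\bar W$ is stationary and minimizes $\lim q_{t,t}$ over the orthant. Thus $\bar W\bar D$ minimizes
$$\tfrac12\operatorname{tr}(WB_\infty W^\top)-\langle A_\infty-C_\infty,W\rangle$$
over $W\ge0$. This minimizer is unique, so the bounded sequence $W_t$ converges to it. ∎

Several ingredients come from earlier work. The supermartingale argument behind (13) follows [4]. The observation that a multiplier cannot remain above one along a convergent sequence is classical; see [7]. Discarding times of small total weight is related to the essential accumulation points of [17]. The use of the Łojasiewicz inequality with stochastic errors is in the spirit of [18]. The new ingredient is the backward window of Steps 3–5. It compares the possible decay of an entry with the time for which the statistics have been stable, and it does not require the iterates to converge.

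## 4. DISCUSSIONS

We first explain why the conclusion of [2, Theorem 3] had to be replaced. Let $F=2$, $K=1$, $\lambda=1$ and $\nu=0$. Let $\mathcal P$ give masses $1/3$ and $2/3$ to the unit vectors $e_1$ and $e_2$. For a unit vector $w\ge0$,
$$f(w)=\tfrac12\big(1-\tfrac13w_1^2-\tfrac23w_2^2\big),$$
so the global minimizers are the positive multiples of $e_2$. Run the exact algorithm of [2] from $W_0=(1,1)^\top$. With probability $1/3$ the first sample is $e_1$, which gives $h_1=1/2$ and $W_1=2e_1$. Afterwards, $e_1$ always receives the coefficient $1/2$ and $e_2$ receives $0$. Thus $W_t=2e_1$ forever, while the curvature of $\tilde f_t$ tends to $1/12$. All three assumptions of [2] hold, yet the limit is not optimal.

Some condition like our Assumption 2 is also needed. Change the distribution to give equal masses to $e_1$ and $(1,1)^\top$, and use no offset. If the first sample is $e_1$, then (7) sets the second entry of the dictionary to zero permanently. The resulting direction $e_1$ is not stationary, since $\partial f/\partial w_2=-1/2$ there.

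When $\nu>0$, the event $\mathcal E$ has a simple sufficient condition. We have $B_t\succeq\nu\operatorname{diag}(H_{t,1}^2,\dots,H_{t,K}^2)$. So $\mathcal E$ can fail only if $(D_t)_{kk}^2H_{t,k}^2/t\to0$ along a subsequence, for some $k$. Deleting column $k$ then changes $\tilde f_t(W_t)$ by $o(1)$. Hence, almost surely, $\mathcal E$ holds whenever $u_\infty$ is below the optimal cost with $K-1$ columns.

Finally, we state what is not proved. We give no convergence rate. We do not know whether the thin set can be removed in general, or whether one sweep per sample suffices at irregular limit points when $\nu=0$. The analysis also assumes exact arithmetic, whereas an entry that underflows to zero cannot recover.
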